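# How many clauses fit into a generalized signotope?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergold, Scheucher and Schröder proved that completing a partial generalized signotope is NP-hard, by a reduction that spends new elements on every clause. We ask how large a formula can be modelled on $n$ elements. For every fixed rank $r\ge4$, the largest $m$ such that all 3-CNF formulas with $m$ clauses can be modelled is $\Theta(n^r/\log n)$. In rank 3 the answer is $n\cdot\mathrm{rs}(n)$ up to polylogarithmic factors, where $\mathrm{rs}(n)$ is the extremal function of the Ruzsa–Szemerédi $(6,3)$-problem. Moreover, $n$ elements can carry $n^{3-o(1)}$ variable-disjoint clauses in rank 3, but only $o(n^3)$. The upper bound rests on a decomposition of the generalized signotopes of rank 3 into few 2SAT solution sets. All results are unconditional.

## 1 Introduction

Hardness proofs for completion problems usually translate a Boolean formula into a partial structure whose completions correspond to the models of the formula. Such a partial structure is called a *gadget*. Bergold, Scheucher and Schröder [BSS24] automated the search for small gadgets in sign mappings with forbidden patterns. Their main example is the class of *generalized signotopes*, in which the two alternating patterns are forbidden. In rank 3 these are Knuth's interior triple systems [Knu92], and they arise from planar point sets and from simple drawings of complete graphs [BFS+23].

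The rank 3 reduction in [BSS24] uses $3v+5m$ elements for a formula with $v$ variables and $m$ clauses. On the other hand, there are $2^{\Theta(n^3)}$ generalized signotopes of rank 3 on $n$ elements [Knu92, BFS+23]. In this article we ask how much of this room can be used for clauses.

**Results.** For fixed rank $r\ge4$, every 3-CNF formula with $m$ clauses has a gadget on $O((m\log m)^{1/r})$ elements, and this is optimal in the worst case (Theorem 3.2).

Rank 3 behaves differently. Let $\mathrm{rs}(n)$ be the maximum number of triangles in an $n$-vertex graph in which every edge lies in exactly one triangle. The number of clauses that fit on $n$ elements is $n\cdot\mathrm{rs}(n)$ up to polylogarithmic factors (Theorem 3.1). The upper bound holds for all gadgets, however they are constructed, and even for variable-disjoint clauses.

The difference has a local cause. In rank 3, three unset triples of a 4-element set are always subject to a clause, whatever sign the fourth triple has. In higher rank, two prescribed signs can switch such a clause off. To turn this observation into a bound, we cover all generalized signotopes of rank 3 by few partial mappings whose completion problems are instances of 2SAT (Theorem 3.3).

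Section 2 fixes the terminology and Section 3 states the theorems. In Section 4 we construct the gadgets. Section 5 describes the algorithm that finds the cover, and Section 6 derives the remaining bounds.

**Related work.** The closest earlier work is [BSS24], which places linearly many clauses on $n$ elements in rank 3 and in even rank $r\ge4$. We know of no earlier superlinear construction or nontrivial upper bound.

Reductions that use far fewer vertices than clauses are known for rainbow colouring [KLS18] and list edge colouring [KS18]. Giving a formula a regular shape by means of a routing network is a standard device in proof checking [PS94]. The ordering rule in our combination lemma resembles the collapsible tournaments of Linial and Morgenstern [LM13].

Section 5 follows the fingerprint idea of Kleitman and Winston [KW82] and of the container method [BMS15, ST15], which Zamir [Zam23] applied to exact algorithms. Our constraints involve four signs, and the exponent in the general container lemma for 4-uniform hypergraphs is too weak for our purpose. We therefore give a direct argument using spanning trees.

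## 2 Preliminaries

Throughout, the rank $r\ge3$ is fixed, $n$ is large, and logarithms are binary. A *sign mapping* is a map $\sigma:\binom{[n]}r\to\{+,-\}$. In a *partial* sign mapping some signs are unset. We extend $\sigma$ from increasing tuples to all tuples of distinct elements by letting every transposition reverse the sign.

The $i$-th *face* of a tuple $(x_1,\dots,x_{r+1})$ is obtained by omitting $x_i$. Its *value* is
$$(-1)^i\,\sigma(x_1,\dots,x_{i-1},x_{i+1},\dots,x_{r+1}).$$
Exchanging two neighbouring entries of the tuple reverses the value of every face. Hence we may call an $(r+1)$-set *valid* if the values of its faces are not all equal, and test this in any order of its elements.

A *generalized signotope* is a sign mapping in which all $(r+1)$-sets are valid. For the increasing order, this says that the two alternating words of length $r+1$ are avoided, which is the definition in [BSS24]. A *completion* of a partial mapping is a generalized signotope extending it.

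We identify $+$ with true. Following [BSS24], a *gadget* for a formula $\psi$ is a partial sign mapping, together with distinct unset increasing $r$-tuples representing the variables of $\psi$. An assignment of signs to these tuples must extend to a completion if and only if it satisfies $\psi$. Clauses have three literals, and literals may repeat.

**Problem 1.** Determine the following two numbers.

- The largest $m=m_r(n)$ such that every 3-CNF formula with at most $m$ clauses has a gadget of rank $r$ on $[n]$.
- The largest $p=p_r(n)$ such that $\bigwedge_{i=1}^p(x_i\vee y_i\vee z_i)$, with $3p$ distinct variables, has a gadget of rank $r$ on $[n]$.

Clearly $m_r(n)\le p_r(n)\le n^r$.

### 2.1 Tools from graph theory

**The Ruzsa–Szemerédi function.** Ruzsa and Szemerédi [RS78], using Behrend's construction [Beh46] for the lower bound, proved
$$n^2\,2^{-O(\sqrt{\log n})}\le\mathrm{rs}(n)=o(n^2).$$
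We write
$$\mu=n\cdot\mathrm{rs}(n),\qquad \lambda=\log\frac{n^2}{\mathrm{rs}(n)}=\log\frac{n^3}{\mu}.$$
Thus $\lambda\to\infty$ and $\lambda=O(\sqrt{\log n})$. Keeping only the triangles inside a random set of $q$ vertices shows that
$$\mathrm{rs}(q)\ge \mathrm{rs}(n)\binom q3\Big/\binom n3\qquad(3\le q\le n).\tag{1}$$

**Routing.** For a finite set $I$, every permutation of $I\times I$ is a product of three permutations, each changing only one coordinate. To see this, join the row of each point to the row of its image. This gives an $|I|$-regular bipartite multigraph, which has a proper edge colouring by $I$ by Kőnig's theorem. Move each point to the column named by its colour, then to its target row, and then to its target column.

Iterating this argument gives the theorem of Beneš [Ben64]: every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, each changing only one fixed bit position.

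**Spanning trees.** By Nash-Williams [NW61] and Tutte [Tut61], a graph has $D$ edge-disjoint spanning trees if, for every $j$, every partition of its vertices into $j$ classes is crossed by at least $D(j-1)$ edges.

Consequently, a graph with $v\ge2$ vertices and at least $D(v-1)$ edges has a subgraph on at least two vertices that is the union of $D$ edge-disjoint spanning trees. Indeed, take a minimal set $S$ of at least two vertices spanning at least $D(|S|-1)$ edges. It satisfies the partition condition by minimality.

## 3 The number of clauses

In rank 3, both numbers of Problem 1 are governed by the Ruzsa–Szemerédi function.

**Theorem 3.1.** *For $r=3$,*
$$p_3(n)=\Omega(\mu),\qquad m_3(n)=\Omega(\mu/\log n),\qquad m_3(n)\le p_3(n)=O(\mu\lambda^{11}).$$
*In particular, both numbers are $n^{3-o(1)}$ and $o(n^3)$.*

The last statement follows from $\mu\lambda^{11}=n^3\lambda^{11}2^{-\lambda}$. The theorem also gives
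$$\log\frac{n^3}{p_3(n)}=(1+o(1))\log\frac{n^2}{\mathrm{rs}(n)}.$$
At this precision, packing clauses is equivalent to the $(6,3)$-problem. In higher rank we obtain the exact orders of magnitude.

**Theorem 3.2.** *For fixed $r\ge4$, we have $p_r(n)=\Theta(n^r)$ and $m_r(n)=\Theta(n^r/\log n)$.*

Call a partial mapping of rank 3 *binary* if every 4-set contains at most two unset triples. Its completions are then the solutions of a 2-CNF formula. A *cover* is a list of binary partial mappings on $[n]$ such that every generalized signotope of rank 3 on $[n]$ extends one of them.

**Theorem 3.3.** *There is a cover of size $2^{O(\mu\lambda^{11})}$, and it can be computed in time $2^{O(\mu\lambda^{11})}$. Every cover has size $2^{\Omega(\mu)}$.*

## 4 Proof of the lower bounds in Theorems 3.1 and 3.2

Let $I=\{0,1\}^b$ and $q=2^b$. The ground set will consist of a bounded number of disjoint copies of $I$, called *parts*. Some pairs of distinct parts will be declared *joined*.

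A *register* is an $r$-tuple $R$ of pairwise joined parts. For $a\in I^r$, the *entry* $R[a]$ is the sign of the tuple whose $j$-th element is the copy of $a_j$ in the $j$-th part of $R$.

The two gadgets below act on all entries of their registers in parallel. We first check validity only on transversals of $r+1$ pairwise joined parts. Lemma 4.1 will take care of all other sets.

### 4.1 Clause gadget

For $\tau\in I^3$, let $\tau^{(i)}$ be the pair obtained by omitting the $i$-th coordinate. We need a set $\mathcal T\subseteq I^3$ with the following properties.

- **(T1)** Each map $\tau\mapsto\tau^{(i)}$ is injective on $\mathcal T$.
- **(T2)** If $r=3$, then every $\tau\in I^3$ with $\tau^{(i)}\in\mathcal T^{(i)}$ for $i=1,2,3$ belongs to $\mathcal T$.

For $r\ge4$, take the $q^2$ triples whose coordinates have bitwise sum zero. For $r=3$, take a graph on $I$ attaining $\mathrm{rs}(q)$ and list each of its triangles in increasing order. Properties (T1) and (T2) together pass to subsets. After discarding less than half of $\mathcal T$, we may therefore assume that $|\mathcal T|$ is a power of two.

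Let $W\subseteq I^2=\{0,1\}^{2b}$ consist of the strings that vanish after the first $\log|\mathcal T|$ bits, and fix a bijection $w\mapsto\tau_w$ from $W$ to $\mathcal T$. The members of $\mathcal A=I^{r-2}\times W$ are called *addresses*. For an address $a=(x,w)$ and $i=1,2,3$, put $\iota_i(a)=(x,\tau_w^{(i)})\in I^r$. The maps $\iota_i$ are injective by (T1).

The clause gadget has pairwise joined parts $A_1,\dots,A_{r-2},B_1,B_2,B_3$, and values refer to this order. Let $L_i$ be the register obtained by omitting $B_i$. We prescribe the following.

- The entries $L_i[\iota_i(a)]$ with $a\in\mathcal A$ stay unset. All other entries of $L_i$ get value $+$.
- A face omitting one of $A_1,\dots,A_{r-2}$ gets value $-$, with one exception. If $r\ge4$, a face omitting $A_1$ gets value $+$ when its last three coordinates form a triple outside $\mathcal T$.

Write $\ell_i(a)$ for the statement that the entry $L_i[\iota_i(a)]$ has value $+$, that is, sign $(-1)^{r+i}$.

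**Claim 1.** *All transversals of the clause gadget are valid if and only if $\ell_1(a)\vee\ell_2(a)\vee\ell_3(a)$ holds for every address $a$.*

*Proof.* Consider a transversal $(x,\tau)$. If $\tau=\tau_w\in\mathcal T$, its $r-2\ge1$ prescribed faces have value $-$. Hence it is valid exactly if the clause at $(x,w)$ holds.

If $\tau\notin\mathcal T$, the face omitting $A_{r-2}$ has value $-$. Another face has the prescribed value $+$: for $r\ge4$ it is the face omitting $A_1$, and for $r=3$ it exists by (T2). ∎

### 4.2 Propagator gadget

A *shear* is a partial map $I^r\to I^r$ that replaces one coordinate $a_j$ by $\gamma(a_j,a_{j'})$. Here $j\ne j'$ are fixed and $\gamma:I^2\to I$ is a partial function.

A partial injection of $I^2$, applied to two fixed coordinates, is a composition of three shears. To obtain them, extend it to a permutation, use the routing argument of Section 2.1, and restrict the domain of the first factor.

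Let $R,R'$ be registers without common parts, let $s,s'$ be signs, and let $g$ be a composition of at most $r+3$ shears. We construct a gadget for the implications
$$R[a]=s\ \rightarrow\ R'[g(a)]=s'\qquad\text{for all $a$ in the domain of $g$.}\tag{2}$$

If $s'=-s$, exchange the first two parts of $R'$ and append to $g$ the exchange of the first two coordinates. This reverses the sign of the target entry and costs three shears. So we may assume that $s'=s$ and that $g$ consists of at most $r+6$ shears. By inserting identities, write $g=g_N\circ\dots\circ g_1$ with $N=r(r+6)$, where the shear $g_i$ changes only the coordinate $j\equiv i\pmod r$.

Take parts $P_1,\dots,P_{N+r}$ with $R=(P_1,\dots,P_r)$ and $R'=(P_{N+1},\dots,P_{N+r})$. The remaining *inner* parts are new. Join two of these parts if their indices differ by at most $r$. Put $R_0=R$, and obtain $R_i$ from $R_{i-1}$ by substituting $P_{i+r}$ for $P_i$. Then $R_N=R'$.

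The $i$-th *window* consists of $P_i,\dots,P_{i+r}$. Let $j,j',\gamma$ describe $g_i$. Order a transversal of the window as
$$(a_1,\dots,a_j,x,a_{j+1},\dots,a_r),$$
where $a$ lies in the parts of $R_{i-1}$ and $x\in P_{i+r}$. Put $\theta=(-1)^{j+1}s$ and fix a coordinate $h\notin\{j,j'\}$. We prescribe the faces containing both $a_j$ and $x$.

- The face omitting $a_h$ gets value $\theta$ if $\gamma(a_j,a_{j'})$ is defined and equals $x$. Otherwise it gets value $-\theta$.
- The other $r-2\ge1$ such faces get value $\theta$.

The first rule does not depend on $a_h$, so it is well defined. Each prescribed face meets both $P_i$ and $P_{i+r}$, and at least one of these parts is inner. Hence the face belongs to no other window and to none of $R_0,\dots,R_N$.

**Claim 2.** *Given the entries of $R$ and $R'$, the entries of $R_1,\dots,R_{N-1}$ can be chosen so that all transversals of all windows are valid if and only if (2) holds.*

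*Proof.* In the transversal above, let $a'$ be $a$ with $a_j$ replaced by $x$. Unless $a'=g_i(a)$, two prescribed faces have different values, and the transversal is valid.

If $a'=g_i(a)$, all prescribed faces have value $\theta$. The other two faces have values $(-1)^{j+1}R_{i-1}[a]$ and $(-1)^jR_i[a']$. So the transversal is valid exactly if $R_{i-1}[a]=s$ implies $R_i[a']=s$.

Chaining these implications gives (2). Conversely, suppose that (2) holds. For $0<i<N$, set $R_i[a']=s$ exactly if $a'=g_i\circ\dots\circ g_1(a)$ for some $a$ with $R[a]=s$. Then all the implications hold. ∎

### 4.3 Combination of gadgets

The combination lemma of [BSS24] requires the pieces to have consecutive intersections. The following version, which is specific to generalized signotopes, does not refer to the order of the elements.

**Lemma 4.1 (Combination along cliques).** *Let $\Gamma$ be a graph on $[n]$. Every assignment of signs to the $r$-cliques of $\Gamma$ under which all $(r+1)$-cliques are valid has a completion.*

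*Proof.* Call an $(r-1)$-set *bad* if it is not a clique, and order the bad sets linearly. Since $r\ge3$, every $r$-set $X$ that is not a clique contains a bad set. Let $B$ be the first one, written increasingly, and let $X=B\cup\{x\}$. Define the sign of $X$ by $\sigma(B,x)=+$.

Now let $Y$ be an $(r+1)$-set that is not a clique. Write $Y=B\cup\{x,y\}$, where $B$ is the first bad subset of $Y$. Then $\sigma(B,x)=\sigma(B,y)=+$. In the order $(B,x,y)$ these two faces have opposite values, so $Y$ is valid. ∎

Fix a register $R$. A *bundle* is a formula
$$\bigwedge_{a\in Z}\big(R[f_1(a)]=s_1\ \vee\ R[f_2(a)]=s_2\ \vee\ R[f_3(a)]=s_3\big),$$
where $Z\subseteq\mathcal A$ is arbitrary, the $s_i$ are signs, and each $f_i:I^r\to I^r$ is a composition of at most $r$ total shears.

**Claim 3.** *There is a constant $C_r$ such that every conjunction of at most twelve bundles has a gadget on $[n]$ whenever $n\ge C_rq$.*

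*Proof.* For each bundle take two clause gadgets on new parts, with statements $\ell_i(a)$ and $\ell'_i(a)$. Prescribe $\ell'_3(a)$ to be true exactly for $a\notin Z$. Add four propagator gadgets expressing, for all $a\in\mathcal A$,
$$\begin{aligned}
\ell_1(a)&\rightarrow R[f_1(a)]=s_1, &\qquad \ell_3(a)&\rightarrow\neg\ell'_1(a),\\
\ell_2(a)&\rightarrow R[f_2(a)]=s_2, &\qquad \ell'_2(a)&\rightarrow R[f_3(a)]=s_3.
\end{aligned}$$
Each required map is a partial injection on the last two coordinates, possibly followed by some $f_i$. Hence it consists of at most $r+3$ shears.

By Claims 1 and 2, given the entries of $R$, all transversals of clause gadgets and windows can be made valid if and only if the bundles are satisfied.

Let two elements be adjacent in $\Gamma$ if their parts are joined. Surplus elements are isolated. Consider $r+1$ pairwise joined parts.

- If none of them is inner, they form a clause gadget, because propagators create no new joins between non-inner parts.
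- If one of them is inner, they all belong to its propagator. No part of one end register of that propagator is joined to a part of the other, so they form a window.

Thus we have checked all $(r+1)$-cliques of $\Gamma$, and Lemma 4.1 applies. Finally, number the elements so that the parts of $R$ are successive intervals. The entries of $R$ are then signs of increasing tuples. ∎

### 4.4 Encoding of formulas

Let $q$ be the largest power of two with $C_rq\le n$. Then $|\mathcal A|=\Omega(n^r)$ for $r\ge4$, and $|\mathcal A|=\Omega(\mu)$ for $r=3$ by (1). We view addresses as bit strings of length $\log|\mathcal A|$, dropping the bits that vanish by the definition of $W$.

**Disjoint clauses.** Let $f_1,f_2,f_3$ add $01$, $10$, $11$, respectively, to the last two bits of an address, bitwise modulo 2. Let $Z$ consist of the addresses ending in $00$, and let all three signs be $+$. This bundle consists of $|\mathcal A|/4$ disjoint positive clauses. Hence $p_r(n)\ge|\mathcal A|/4$.

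**Arbitrary formulas.** Let $J$ be the least power of two with $J\ge2rb$. Write an address as $(j,u)$, where the first $\log J$ bits encode $j\in\mathbb Z_J$ and the others form $u\in\{0,1\}^d$. For large $n$, the bits of $j$ lie in the first coordinate of $I^r$. Moreover, $2d-1\le J$ and $2^d=\Omega(|\mathcal A|/\log n)$.

Let $\psi$ have at most $2^{d-2}$ clauses, indexed by strings $c\in\{0,1\}^{d-2}$. Place the three variable occurrences of clause $c$ at the positions $c01$, $c10$ and $c11$. Let $\beta$ be a permutation of $\{0,1\}^d$ that has the occurrences of each variable as a cycle and fixes all other positions.

By the theorem of Beneš, $\beta=\beta_{J-1}\circ\dots\circ\beta_0$, where $\beta_j$ changes at most one bit position $\nu(j)$. Impose
$$R[j,u]=R[j+1,\beta_j(u)]\qquad(j\in\mathbb Z_J,\ u\in\{0,1\}^d).\tag{3}$$
An assignment of the entries $R[0,u]$ extends to a solution of (3) if and only if it is invariant under $\beta$. This means that all occurrences of each variable agree.

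The right-hand address in (3) is the image of $(j,u)$ under one of two fixed maps. The first increments $j$. The second flips bit $\nu(j)$ of $u$ and increments $j$. Each is a composition of $r$ shears: change the coordinates $2,\dots,r$ depending on the first coordinate, and then change the first coordinate. An equality consists of two clauses, so (3) is a conjunction of four bundles.

The clauses of $\psi$, written on the entries $R[0,c01]$, $R[0,c10]$ and $R[0,c11]$, form eight further bundles, one for each pattern of negations. Apply Claim 3 and represent each variable by one of its occurrences. This gives a gadget for $\psi$, so $m_r(n)=\Omega(|\mathcal A|/\log n)$.

This proves the lower bounds in Theorems 3.1 and 3.2. ∎

## 5 Algorithm to find a cover

In this section $r=3$. A *branching* of a partial mapping $\pi$ is a list of extensions of $\pi$ such that every completion of $\pi$ extends a member of the list. We start from the empty mapping and branch until all members are binary.

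### 5.1 A single branching

Fix a colouring of $[n]$ with the colours $1,2,3,4$. A 4-set $Q$ is *rainbow* if it receives all four colours. We order it by colour and write $Q_i$ for the face that omits colour $i$. The value of a face then does not depend on the rainbow set containing it. Note that any two faces determine $Q$. We call $Q$ *intact* if $Q_2,Q_3,Q_4$ are unset.

**Lemma 5.1.** *Let $E$ be a family of rainbow 4-sets that are intact in $\pi$, and let $X_i$ be the set of unset faces $Q_i$ with $Q\in E$. Suppose that*
$$|X_1|,|X_2|\le t_2,\qquad |X_3|\le t_3,\qquad |X_4|\le t_4,\qquad t_2\le t_3\le t_4.$$
*For every real $k\ge1$ there is a branching of $\pi$ of size $2^{O(k\log(2+n^3/k))}$, in each member of which at most $8t_2t_3t_4/k^2$ sets of $E$ are intact. If $t_2\le k$, none is intact.*

*Proof.* We may replace $t_i$ by $\min(t_i,n^3)$. If $t_2\le k$, branch over all signs on $X_2$. So assume that $k<t_2\le t_3\le t_4\le n^3$, and put
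$$D=\lceil t_3t_4/k^2\rceil\le 2t_3t_4/k^2.$$

Given a completion $\sigma$, we extend $\pi$ by *revealing* signs of $\sigma$. At the same time we write a bit string from which these signs can be recovered. Call $Q\in E$ *critical of type $s$* if $Q_1$ and $Q_2$ have value $s$ while $Q_3$ and $Q_4$ are unset.

As long as possible, perform the first applicable move below. The triple and type in (a) and (b), and the subgraph and its trees in (c), are selected by a fixed rule from the current partial mapping.

**(a)** Some $T\in X_3$ lies in at least $t_4/k$ critical sets of one type $s$, or some $T\in X_4$ lies in at least $t_3/k$ such sets.

Reveal $T$. If its value is $-s$, write 0. Otherwise write 1 and give the remaining face of each of these sets the value $-s$, as validity requires.

**(b)** Some $T\in X_2$ lies in at least $D$ intact sets of $E$ whose first faces are set and have a common value $s$.

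Reveal $T$. Write 1 if its value is $s$, and 0 otherwise.

**(c)** Let $H$ be the simple bipartite graph with an edge $Q_1Q_2$ for each intact $Q\in E$ whose first face is unset. Some subgraph $H'$ on at least two vertices is the union of $D$ edge-disjoint spanning trees.

Reveal all vertices of $H'$. Call an edge *equal* if its ends have the same value, and choose one of the $D$ trees with the fewest equal edges. Write one bit for the value of the first vertex of $H'$. Then write one bit for each edge of $H'$, which is 1 exactly for the equal edges of the chosen tree.

*Recovering the signs.* For (a) and (b), the written bit determines the new signs. In (c), an edge bit 1 identifies the chosen tree, and the values can then be propagated along that tree. If all edge bits are 0, the two sides of $H'$ have constant and opposite values, so the first bit determines them. Hence the string determines the final partial mapping.

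*Few sets remain intact.* At the end, (b) does not apply, so at most $2Dt_2$ intact sets have their first face set. Move (c) does not apply either, and $H$ has at most $2t_2$ vertices. By Section 2.1, $H$ has at most $2Dt_2$ edges. In total, at most $4Dt_2\le8t_2t_3t_4/k^2$ sets are intact.

*Few sets become critical.* Critical sets arise only in (b) and (c). All triples revealed in one such move contain the same elements of colours 3 and 4; in (c) this holds because $H'$ is connected. These two elements, together with a triple of $X_3\cup X_4$, lie in at most one 4-set. So each triple of $X_3\cup X_4$ gains at most one critical set per move.

Since (a) has priority, a triple of $X_3$ lies in at most $2t_4/k+1\le3t_4/k$ critical sets at any time. Likewise, a triple of $X_4$ lies in at most $3t_3/k$.

Charge each set $Q$ that ever becomes critical to whichever of $Q_3,Q_4$ is set first, and to $Q_3$ if neither is ever set. The sets charged to one triple are all critical at the same moment. Hence at most $6t_3t_4/k\le6kD$ sets ever become critical.

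*Few ones are written.* There are three sources of ones.

- A 1 in (a) sets at least $t_4/k$ new triples of $X_4$ or at least $t_3/k$ new triples of $X_3$. This happens at most $2k$ times.
- A move (b) that writes 1 creates at least $D$ critical sets. A move (c) that writes $j$ ones on edges has at least $Dj$ equal edges, and so creates at least $Dj$ critical sets. Together these account for at most $6k$ ones.
- A simple graph on at least two vertices with $D$ edge-disjoint spanning trees has at least $2D$ vertices. So there are at most $t_2/D\le k$ moves (c), each with one vertex bit.

Thus the string has at most $9k$ ones. It has at most $n^3$ bits for triples and at most $2Dt_2$ bits for edges, so its length is at most $5n^9/k^2$. After padding with zeros, the number of such strings is $2^{O(k\log(2+n^3/k))}$. ∎

### 5.2 Iterating the branching

A *triad* is a set of three unset triples contained in one 4-set. A partial mapping is binary if and only if it has no triad. Let $e$ be the current number of triads. At least $e/4$ different 4-sets contain a triad.

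Suppose that the faces of each set in some family of 4-sets are numbered from 1 to 4. A random colouring makes a given set rainbow with exactly this numbering with probability $4^{-4}$. Hence some colouring does so for at least a $1/256$ fraction of the family.

The algorithm has three phases, according to the size of $e$.

**Phase 1: $e>n^9/\mu^2$.** In each 4-set containing a triad, number the faces so that the last three are unset. We obtain a colouring and a family $E$ of at least $e/1024$ intact rainbow sets.

Apply Lemma 5.1 with $t_2=t_3=t_4=n^3$ and $k=128\sqrt{n^9/e}$. At most $e/2048$ sets of $E$ stay intact. Every other set of $E$ loses a triad, so $e$ is multiplied by at most $1-1/2048$.

Along a branch, the values of $k$ increase at least geometrically and stay below $128\mu$. The function $k\log(2+n^3/k)$ is increasing. With $\eta=\sqrt{1-1/2048}$, the logarithms of the branching sizes therefore sum to
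$$O\Big(\sum_{j\ge0}\mu\eta^j\log(2+2^\lambda\eta^{-j})\Big)=O(\mu\lambda).$$

**Phase 2: $\mu<e\le n^9/\mu^2=2^{3\lambda}\mu$.** The *degree* $\deg T$ of a triple is the number of triads containing it. If $\deg T>0$, the *level* of $T$ is the largest power of two not exceeding $\min(\deg T,e/\mu)$. There are at most $4\lambda$ levels. Since the degrees sum to $3e$, at most $3e/d$ triples have level at least $d$.

In each 4-set containing a triad, number the faces as follows. The set face comes first, if there is one, and the unset faces follow by non-increasing level. Choose the most frequent levels $d_2\ge d_3\ge d_4$ of the last three faces, and then choose a colouring. This gives a family $E$ of intact rainbow sets with these levels and
$$|E|\ge\alpha e,\qquad \alpha=2^{-16}\lambda^{-3}.$$
The hypotheses of Lemma 5.1 hold with $t_i=3e/d_i$. Put $k=500\mu/\alpha^2$.

The next claim is where the Ruzsa–Szemerédi function enters.

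**Claim 4.** *If $t_2>k$, then $8t_2t_3t_4/k^2\le|E|/2$.*

*Proof.* We have $2d_2<6e/k\le e/\mu$. So the cap $e/\mu$ does not affect the levels $d_2,d_3,d_4$, and $\deg Q_i<2d_i$ for $Q\in E$ and $i=2,3,4$. In particular, fewer than $2d_i$ sets of $E$ share any one $i$-th face.

Select each set of $E$ independently with probability $\rho=4\mu/|E|$. This is a probability, because
$$3\rho\le3\rho d_2\le\frac{36\mu}{\alpha k}<\frac12.$$
Delete one set from each selected configuration of the following two kinds.

- Two sets with a common second, third or fourth face. The family $E$ contains at most $3d_2|E|$ such pairs.
- Three distinct sets $Q,Q',Q''$ such that $\{Q_2,Q'_3,Q''_4\}$ is a triad. The family $E$ contains at most $8ed_2d_3d_4$ such configurations.

For an element $a$ of colour 1, let $G_a$ be the union of the triangles $Q\setminus\{a\}$ over all surviving $Q\ni a$. These triangles are edge-disjoint.

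Any triangle of $G_a$ has the colours $2,3,4$, so its edges yield a triad $\{Q_2,Q'_3,Q''_4\}$ with surviving $Q,Q',Q''$. Two of these three sets coincide. Hence the triangle shares two edges with one of the given triangles and is equal to it.

Thus every edge of $G_a$ lies in exactly one triangle, and at most $n\cdot\mathrm{rs}(n)=\mu$ sets survive in total. Taking expectations,
$$\mu\ \ge\ \rho|E|\,(1-3\rho d_2)-8\rho^3e\,d_2d_3d_4\ \ge\ 2\mu-8\rho^3e\,d_2d_3d_4.$$
It follows that $1/(d_2d_3d_4)\le512\mu^2e/|E|^3$. Using $e\le|E|/\alpha$, we get
$$\frac{8t_2t_3t_4}{k^2}=\frac{216\,e^3}{d_2d_3d_4\,k^2}\le\frac{110592\,\mu^2}{\alpha^4k^2}\,|E|<\frac{|E|}2.\qquad∎$$

In both cases, $t_2\le k$ and $t_2>k$, Lemma 5.1 multiplies $e$ by at most $1-\alpha/2$. The branching has size $2^{O(k\lambda)}=2^{O(\mu\lambda^7)}$. Phase 2 ends after $O(\lambda/\alpha)=O(\lambda^4)$ rounds.

**Phase 3: $e\le\mu$.** Branch over all signs of the at most $3\mu$ triples that lie in a triad. The resulting mappings are binary.

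Along every branch, the product of the branching sizes is $2^{O(\mu\lambda^{11})}$. The number of leaves of a tree is at most the largest such product. So the leaves form a cover of the size claimed in Theorem 3.3.

### 5.3 Computational aspects

To compute the branching of Lemma 5.1, replay the moves on every string of the permitted length with at most $9k$ ones, and discard the strings that cannot be decoded. The bound on intact sets holds for every run that ends with no applicable move.

The colourings can be found by trying all $4^n$ possibilities. Each component of $H$ has at most $n$ vertices, so exhaustive search finds the trees in time $2^{O(n^2\log n)}$. Since $\mu=n^{3-o(1)}$, the total time is $2^{O(\mu\lambda^{11})}$. This proves the first sentence of Theorem 3.3.

## 6 Proof of the remaining bounds

### 6.1 Rank 3

**Claim 5.** *Every cover has at least $(7/6)^{p_3(n)}$ members.*

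*Proof.* Let $\sigma$ be a gadget for $p=p_3(n)$ disjoint positive clauses, and let $\pi$ belong to the cover. The common completions of $\sigma$ and $\pi$ are the solutions of a 2-CNF formula. Hence they are closed under taking the coordinatewise majority of three solutions.

On the variables of one clause, they therefore cannot realize all of ${+}{-}{-}$, ${-}{+}{-}$ and ${-}{-}{+}$, because the majority ${-}{-}{-}$ violates the clause. So they realize at most six assignments per clause, and at most $6^p$ models in total. Each of the $7^p$ models has a completion, and this completion extends a member of the cover. ∎

Together with the cover of Section 5, Claim 5 gives $p_3(n)=O(\mu\lambda^{11})$. Together with the bound $p_3(n)=\Omega(\mu)$ of Section 4, it shows that every cover has size $2^{\Omega(\mu)}$. This completes the proofs of Theorems 3.1 and 3.3.

### 6.2 Rank at least 4

The bound $p_r(n)\le n^r$ is trivial. Let $m=m_r(n)$, which tends to infinity by Section 4, and put $v=\lceil\sqrt m\rceil$.

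Consider the formulas on $v$ given variables that consist of $m$ distinct positive clauses, each on three distinct variables. They are pairwise inequivalent, and their number is
$$\binom{\binom v3}{m}=2^{\Omega(m\log m)}.$$
There are at most $3^{n^r}(n^r+1)^v$ choices of a partial mapping together with a placement of the occurring variables. Each choice is a gadget for at most one of these formulas.

Since $m\le n^r$, it follows that $m\log m=O(n^r)$, and hence $m=O(n^r/\log n)$. This completes the proof of Theorem 3.2. ∎

## 7 Conclusion

We determined the number of clauses that fit into a generalized signotope up to a constant factor in each rank $r\ge4$, and up to polylogarithmic factors in rank 3.

For $r\ge4$ the construction runs in polynomial time, so it reduces 3SAT with $m$ clauses to a completion instance with $O(m\log m)$ signs. In rank 3, Behrend's construction gives a polynomial-time reduction with $m^{1+o(1)}$ signs. We draw no conclusions from the Exponential Time Hypothesis, since a subexponential algorithm for 3SAT has been reported (see [Maj26]). Our bounds on gadgets and covers do not depend on it.

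The proof of Claim 5 applies unchanged to every family of forbidden words of length four that contains both alternating words. So the upper bound of Theorem 3.1 holds in all those settings of [BSS24].

One alternating word is not enough. Suppose that only ${+}{-}{+}{-}$ is forbidden, and split $[4q]$ into intervals $A<B<C<D$, each identified with $\mathbb Z_q$. Leave the triples of types $ABC$, $ACD$ and $BCD$ unset. Give a triple $(a,b,d)$ of type $ABD$ the sign $-$ if $a+b+d=0$, and give all remaining triples the sign $+$. A 4-set that is not a transversal can have minus signs only in two adjacent positions, so it is never forbidden. The transversals impose $q^3$ variable-disjoint clauses of the form $\neg x\vee\neg y\vee z$.

We have not optimized the exponent 11. It remains open whether $p_3(n)=\Theta(n\cdot\mathrm{rs}(n))$, and whether arbitrary formulas cost an additional logarithmic factor in rank 3, as they do in higher rank.

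## References

- **[Beh46]** F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
- **[Ben64]** V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Tech. J.* 43, 1964.
- **[BFS+23]** H. Bergold, S. Felsner, M. Scheucher, F. Schröder, and R. Steiner. Topological drawings meet classical theorems from convex geometry. *Discrete Comput. Geom.* 70, 2023. arXiv:2005.12568.
- **[BMS15]** J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28, 2015.
- **[BSS24]** H. Bergold, M. Scheucher, and F. Schröder. Finding hardness reductions automatically using SAT solvers. arXiv:2402.06397, 2024.
- **[KLS18]** Ł. Kowalik, J. Lauri, and A. Socała. On the fine-grained complexity of rainbow coloring. *SIAM J. Discrete Math.* 32, 2018.
- **[Knu92]** D. E. Knuth. *Axioms and Hulls*. LNCS 606, Springer, 1992.
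- **[KS18]** Ł. Kowalik and A. Socała. Tight lower bounds for list edge coloring. *Proc. SWAT*, 2018.
- **[KW82]** D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.
- **[LM13]** N. Linial and A. Morgenstern. On high-dimensional acyclic tournaments. *Discrete Comput. Geom.* 50, 2013.
- **[Maj26]** R. Majdoddin. Lowered crossover points of Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622, 2026.
- **[NW61]** C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36, 1961.
- **[PS94]** A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. *Proc. STOC*, 1994.
- **[RS78]** I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
- **[ST15]** D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.* 201, 2015.
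- **[Tut61]** W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* 36, 1961.
- **[Zam23]** O. Zamir. Algorithmic applications of hypergraph and partition containers. *Proc. STOC*, 2023. arXiv:2211.11737.
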